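\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\md}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Statistical Finite Elements via Localised Laplace Proposals:\\
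Average-Case Mixing Uniform in Mesh, Sensors and Noise\\ for Two Poisson Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we construct a Markov chain for two non-convex inverse problems in the statistical finite element method (statFEM). We bound its number of steps independently of the mesh, the number and positions of the sensors, and the noise levels. The bounds hold from a cold start, in total variation averaged over data drawn from the model, for sufficiently smooth Gaussian priors in at most three space dimensions. Identifiability is not assumed. The problems are: (i) estimating a log-normal diffusivity field jointly with the forcing and the state, on uniform grids of a cube with nodal sensors and white or Whittle--Mat\'ern model error of fixed amplitude; and (ii) estimating the forcing of a nonlinear Poisson equation with a suitably analytic diffusivity, such as $1+u^2$, discretised in the Kirchhoff variable on quasi-uniform meshes of a convex domain. In (ii), accuracy $\varepsilon$ takes $\varepsilon^{-o(1)}$ steps. In (i), the count is polynomial in $1/\varepsilon$ for squared exponential priors in one and two dimensions. The cost of a single step still grows with the problem size. The main tool is a bound on localised Laplace approximations that holds whatever the size and shape of the Fisher information.
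\end{abstract}

\section{Introduction}
\label{sec:intro}
Inference for a partial differential equation (PDE) can be improved by refining the mesh, by adding sensors, or by making the sensors more accurate. Each of these tends to slow down Monte Carlo methods. A finer mesh raises the dimension. Better data concentrate the posterior in some directions and leave it as wide as the prior in others. In this work we ask whether the number of Monte Carlo steps can be bounded under all three changes at once.

To fix ideas, consider the stochastic PDE and the observations
\begin{align}
-\nabla\cdot\big(e^{\theta(x)}q(u)\nabla u\big)&=f+\epsilon,\label{eq:pde}\\
y_i&=u(x_i)+\sigma_i g_i,\qquad i=1,\dots,n_y,\label{eq:obs}
\end{align}
where the model error $\epsilon$ is a Gaussian field and the $g_i$ are independent standard normals. Discretising \eqref{eq:pde} gives a model of the statistical finite element method (statFEM) \cite{girolami}. If $q=1$ and $\theta$ is known, a Gaussian prior on $f$ leads to a Gaussian posterior. We study the two basic cases where this fails: $q=1$ with an unknown field $\theta$, and $\theta=0$ with a nonconstant $q$. We first review what is known.

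\subsection{Statistical Finite Elements}
Langevin samplers for statFEM were introduced in \cite{akyildiz22}. Glyn-Davies, Duffin, Kazlauskaite, Girolami and Akyildiz \cite{source} estimate parameters and states jointly with the interacting particle Langevin algorithm \cite{ipla}. Their target is the marginal \textit{maximum a posteriori} (MMAP) estimator. For the forcing of a linear PDE they prove that $\widetilde{\mathcal O}(n_u\kappa^2\varepsilon^{-2})$ steps suffice, where $n_u$ is the number of nodes and $\kappa$ a condition number. They treat an unknown constant diffusivity numerically, using a warm start, and the nonlinear PDE numerically, using Gaussian approximations of the prior. Larger systems and the non-log-concave case are left for future work. Sharrock and Akyildiz \cite{sharrock} revisit the constant diffusivity example and examine the bias of particle methods under mesh refinement.

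\subsection{Sampling Cost and Laplace Approximations}
Function-space samplers have mesh-independent spectral gaps, with constants that depend on the data \cite{hsv}. Laplace-based methods are robust to small noise in fixed dimension \cite{ssw,rudolf}; see \cite{egea} for multimodal targets. For nonparametric PDE problems with uniformly sampled sensors, Langevin methods started near the truth need a number of steps polynomial in $n_y$ \cite{nicklwang,nickl}. Wang \cite{wang} computes such a start for the Darcy problem in polynomial time. These last results hold for a fixed true parameter and an exact PDE, and they rely on stability estimates. Such estimates are not available for arbitrary sensor positions.

The work closest to our analysis is that of Katsevich and Spokoiny \cite{ks}. They bound the error of the Laplace approximation in terms of a freely chosen metric. By optimising the metric they get a dimension-free bound for a one-dimensional generalised linear inverse problem with equispaced data, a convex potential and a nearly diagonal Hessian. We use the same freedom, and show that one fractional power of the posterior precision is a good metric for every design. To our knowledge, no earlier mixing bound for a nonlinear PDE posterior is uniform in the mesh, the sensor configuration and the noise together.

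\subsection{Our contribution}
All our mixing bounds are averages over data drawn from the model, under the prior smoothness in Assumption~\ref{ass:prior}. The PDEs are posed in dimension $d\le3$.
\begin{itemize}
\item We give an independence sampler whose proposals are Laplace approximations of randomly localised posteriors (section~\ref{subsec:proposal}). It leaves the discretised posterior exactly invariant. For likelihoods satisfying a holomorphy condition, Theorem~\ref{thm:general} bounds its mixing time with no dependence on the dimension or on the Fisher information.
\item We verify the conditions for a \emph{spatially varying} diffusivity, estimated jointly with the forcing and the state (Theorem~\ref{thm:diffusivity}). The setting is a cube with uniform grids and white or Whittle--Mat\'ern model error of fixed amplitude. The number of steps is bounded uniformly over all grids, all sets of observed nodes and all noise levels.
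\item For the nonlinear Poisson PDE with a class of analytic $q$ that includes $1+u^2$, we prove a uniform bound of $\varepsilon^{-o(1)}$ steps (Theorem~\ref{thm:nonlinear}). Here we discretise the Kirchhoff variable on quasi-uniform meshes of a convex domain, and the sensors are arbitrary points. Under a trace condition on the forcing prior, a bounded number of particles also determines an approximate \emph{global} MMAP estimate (Corollary~\ref{cor:mmap}).
\end{itemize}

Section~\ref{sec:background} gives the background and section~\ref{sec:method} the algorithm. Section~\ref{sec:theory} contains the general analysis and the diffusivity result. Section~\ref{sec:nonlinear} treats the nonlinear PDE, and section~\ref{sec:conclusions} concludes. Most proofs are in the appendices.

\section{Technical Background}
\label{sec:background}
We write $|\cdot|$ for the Euclidean norm and $|v|_P^2=v^\top Pv$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Transposes of complex matrices are taken without conjugation.

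\subsection{Gaussian Priors}
The unknown field is a fixed mean plus $\sum_{l=1}^J\xi_l\varphi_l$, with independent standard normal $\xi_l$. The functions $\varphi_l$ have norm at most $a_l$, in a norm specified for each PDE. Both $J$ and the $\varphi_l$ may depend on the mesh, but the sequence $(a_l)$ may not.
\begin{assumption}\label{ass:prior}
The numbers $a_l>0$ satisfy $\beta:=\sum_{l\ge1}a_l^{2/5}<\infty$.
\end{assumption}
We use the coordinates $z_l=a_l^{3/5}\xi_l$. The prior is then $p(z)=\cN(0,C)$ with $C=\diag(a_l^{6/5})$, and the random part of the field is
\[
\varphi(z)=\sum_{l\le J}z_la_l^{-3/5}\varphi_l ,
\]
which has norm at most $\beta|z|_\infty$. Two functions of the prior govern all our bounds:
\begin{equation}\label{eq:TDelta}
T(\lambda)=\sum_{l\ge1}\min\{a_l^{2/5},\lambda^{-1/3}\},\qquad
\Delta(\lambda)=\sum_{l\ge1}\log(1+\lambda a_l^{6/5}).
\end{equation}
Since $\log(1+x)\le3x^{1/3}$, dominated convergence gives $T(\lambda)\to0$ and $\Delta(\lambda)=o(\lambda^{1/3})$ as $\lambda\to\infty$.

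\subsection{Independence Samplers and Weighted Particles}
We add an auxiliary variable $\zeta\mid z\sim\cN(z,\lambda^{-1}I)$, independent of $y$ given $z$. Then
\begin{equation}\label{eq:local}
z\mid\zeta\sim\cN(m,C_\lambda),\qquad C_\lambda=(C^{-1}+\lambda I)^{-1},\qquad m=\lambda C_\lambda\zeta,
\end{equation}
with $\|C_\lambda\|\le\lambda^{-1}$ and $\tr C_\lambda^{1/3}\le T(\lambda)$. Let $\bP$ be the joint law of $(\zeta,z,y)$ under the model.

Given a positive proposal density $\mathbb Q^y(\zeta,z)$, define the weights
\[
W=\frac{p(z)\,p(\zeta|z)\,p(y|z)}{\mathbb Q^y(\zeta,z)},\qquad \bar W=\frac{W}{p(y)} .
\]
The independence sampler starts from a draw of $\mathbb Q^y$. At each step it draws a new proposal, with weight $W'$, and accepts it with probability $\min\{1,W'/W\}$. If $z^{(k)}$ is its $z$-component after $k$ steps, our error criterion is
\[
\err(k)=\int\big\|\mathrm{Law}(z^{(k)}\mid y)-p(\,\cdot\,|y)\big\|_{\mathrm{TV}}\;p(y)\,\md y .
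\]
The following lemma is a variant of standard truncation arguments \cite{mt,cd}.
\begin{lemma}\label{lem:weights}
Let $B,L\ge1$ and suppose $\bP(\bar W>B)\le\delta$. Then $\err(k)\le e^{-L}+(L+4)\delta$ for all $k\ge BL$. Moreover, if $\Phi(z)$ takes values in the unit ball of a separable Hilbert space, then $N$ independent proposals $z_n$ with weights $W_n$ satisfy
\[
\bE\bigg\|\frac{\sum_nW_n\Phi(z_n)}{\sum_nW_n}-\bE[\Phi(z)\mid y]\bigg\|\le2\sqrt{B/N}+4\delta .
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:weights}. \end{proof}

\section{Localised Laplace Proposals for Linear Poisson PDE}
\label{sec:method}

\subsection{The Proposal}
\label{subsec:proposal}
The proposal has parameters $\lambda>0$, $\alpha\ge1$ and $r>0$. It uses a \emph{working likelihood} $\tilde p_m(y|z)$, which may depend on the centre $m$ in \eqref{eq:local}. The weight $W$ always uses the true likelihood. One proposal is generated as follows.
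\begin{enumerate}
\item Draw $\zeta$ from $p_\alpha=\cN(0,\alpha C+\lambda^{-1}I)$, and set $m=\lambda C_\lambda\zeta$ and
\[
\Psi(z)=\tfrac12|z-m|^2_{C_\lambda^{-1}}-\log\tilde p_m(y|z),\qquad P=\nabla^2\Psi(m)^{-1},\qquad \bB=\{z:|z-m|\le r\}.
\]
\item Starting from $\hat z=m$, apply the preconditioned gradient update
\begin{equation}\label{eq:inner}
\hat z\leftarrow\argmin_{z\in\bB}\Big\{\nabla\Psi(\hat z)^\top z+\tfrac32|z-\hat z|_{P^{-1}}^2\Big\}
\end{equation}
a total of $\lceil9\log(1+3|\nabla\Psi(m)|_P)\rceil$ times.
\item Draw $z$ from $\hat\pi=\cN\big(\hat z-\nabla^2\Psi(\hat z)^{-1}\nabla\Psi(\hat z),\ \nabla^2\Psi(\hat z)^{-1}\big)$.
\end{enumerate}
If $\nabla^2\Psi\succeq\frac12C_\lambda^{-1}$ fails at $m$ or at the final $\hat z$, we use $\hat\pi=\cN(m,C_\lambda)$ instead. In either case $\mathbb Q^y(\zeta,z)=p_\alpha(\zeta)\hat\pi(z)$ is explicit.

Conditioning on a noisy copy of the unknown is the idea behind stochastic localisation \cite{eldan} and the proximal sampler \cite{lst}. Splitting a prior into narrow Gaussians goes back to Gaussian sum filters \cite{as}. Proposals obtained from a randomised optimisation appear in \cite{th,rto}.

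\subsection{Diffusivity Field Estimation for Linear Poisson PDE}
\label{subsec:diffusivity}
Let $q=1$ and $\Omega=(0,\pi)^d$ with $d\le3$, and take a uniform grid of spacing $h$, where $\pi/h\ge2$ is an integer. For nodal vectors $u$ vanishing on $\partial\Omega$, put
\[
(A_\theta u)(x)=h^{-2}\sum_{x'\sim x}e^{(\theta(x)+\theta(x'))/2}\big(u(x)-u(x')\big),
\]
where $x'$ runs over the $2d$ neighbours of the interior node $x$. Up to the factor $h^d$, this is the piecewise linear stiffness matrix on the standard (Kuhn) triangulation, with a midpoint rule for the edge weights. Let $\Lambda=(I+A_0)^{1/2}$. The statFEM model is
\begin{equation}\label{eq:darcy}
A_\theta u=f+\epsilon,\qquad \epsilon\sim\cN(0,G),\qquad G=\tau^2h^{-d}\Lambda^{-2s},
\end{equation}
with $\tau>0$ and $s\ge0$. The model error is white noise for $s=0$ and of Whittle--Mat\'ern type for $s>0$. The forcing $f\sim\cN(\mu,\Sigma)$ satisfies
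\begin{equation}\label{eq:forcing}
h^d\,\bE|\Lambda^sf|^2\le F^2 ;
\end{equation}
a known forcing corresponds to $\Sigma=0$.

For $2\pi$-periodic functions let $\|\phi\|_{(t)}=\sum_{n\in\mathbb Z^d}(1+|n|)^t|\hat\phi(n)|$. This norm is submultiplicative for $t\ge0$. The log-diffusivity is $\theta_z=\bar\theta+\varphi(z)$, where $\bar\theta$ and the $\varphi_l$ are real cosine series with
\[
\|\bar\theta\|_{(s+4)}<\infty,\qquad\|\varphi_l\|_{(s+4)}\le a_l .
\]
We take $z$, $f$, $\epsilon$ and the observation noise to be independent.

The sensors $x_i$ are arbitrary nodes, with repetition allowed. Let $H$ select these nodes, let $R=\diag(\sigma_i^2)\succ0$, and let $\sK_\theta=HA_\theta^{-1}(G+\Sigma)A_\theta^{-1}H^\top$. The true and working likelihoods are
\begin{align}
p(y|z)&=\cN\big(HA_{\theta_z}^{-1}\mu,\ \sK_{\theta_z}+R\big),\nonumber\\
\tilde p_m(y|z)&=\cN\big(0,\ e^{-D_{z-m}}\sK_{\theta_m}e^{-D_{z-m}}+R\big),\qquad D_v=\diag\big(\varphi(v)(x_i)\big).\label{eq:working}
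\end{align}
In the working model, a change in $\theta$ simply rescales the solution pointwise. Given $z$ and $y$, the pair $(f,u)$ is Gaussian and can be drawn exactly. A total variation bound for $z$ therefore holds for $(\theta,f,u)$ too.

\section{Convergence analysis}
\label{sec:theory}

\subsection{A Mixing Bound Independent of the Fisher Information}
We require the two usual expressions for the Fisher information to stay under control on a complex polydisc of fixed size. Polydisc holomorphy is standard for parametric PDEs \cite{cds}. Measuring the nonlinearity against the linearisation is in the spirit of the tangential cone condition \cite{hns}.

\begin{definition}\label{def:regular}
Let $\varrho>0$ and $K\ge1$. A positive smooth likelihood $\tilde p(y|z)$ is \emph{$(\varrho,K)$-regular} if the following holds for every $z\in\bR^J$. The variable $y\sim\tilde p(\cdot|z)$ is a function of a standard Gaussian vector $g$, and
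\[
\ell(x)=-\log\tilde p(y|z+x)
\]
is a polynomial of degree at most two in $g$, with coefficients holomorphic near $\{x\in\mathbb C^J:|x|_\infty\le2\varrho\}$. With $\bar\ell=\bE\ell$, $\nu=\ell-\bar\ell$ and $\cI=\nabla^2\bar\ell(0)$, we have on this polydisc
\begin{equation}\label{eq:regular}
\bE|\partial_v\nu(x)|^2\le K^2\,v^\top\cI v,\qquad|\partial_v^2\bar\ell(x)|\le K\,v^\top\cI v\qquad(v\in\bR^J).
\end{equation}
\end{definition}

The Fisher information $\cI$ may be singular or arbitrarily large. We will deduce from \eqref{eq:regular} that, with high probability, $\Psi$ is locally quasi-self-concordant in the sense of Bach \cite{bach}. Its third derivative is then bounded using a weak norm in one argument and the Hessian norm in the other two. Applied directly, this bounds the Taylor remainder by a quantity that grows with the dimension. Symmetry removes that growth.

\begin{lemma}\label{lem:interp}
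Let $\Gamma\succ0$ and write $[v]_t=|\Gamma^{-t}v|$. If a real symmetric trilinear form satisfies $|\mathcal T(e,v,v')|\le\kappa\,|e|\,[v]_{1/2}[v']_{1/2}$ for all $e,v,v'$, then
\[
|\mathcal T(v,v,v')|\le3\kappa\,[v]_{1/4}^2[v']_{1/2},\qquad|\mathcal T(v,v,v)|\le3\kappa\,[v]_{1/3}^3 .
\]
\end{lemma}
\begin{proof}
Extend $\mathcal T$ to complex vectors, which costs a factor of at most $2^{3/2}<3$. For $t\in\bR^3$ let $n(t)$ be the norm of the complex form $\mathcal T(\Gamma^{t_1}\cdot,\Gamma^{t_2}\cdot,\Gamma^{t_3}\cdot)$. Imaginary powers of $\Gamma$ are unitary, so $n$ is log-convex by the three lines theorem. By symmetry, $n\le3\kappa$ at $(0,\frac12,\frac12)$ and at its permutations. Their convex hull contains $(\frac14,\frac14,\frac12)$ and $(\frac13,\frac13,\frac13)$.
\end{proof}

For $v\sim\cN(0,\Gamma)$ we have $\bE[v]_{1/3}^2=\tr\Gamma^{1/3}$. When $\Gamma=(C_\lambda^{-1}+\cI)^{-1}$, this trace is at most $T(\lambda)$ \emph{whatever $\cI$ is}. This is the source of the uniformity in the next two results.

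\begin{proposition}\label{prop:laplace}
For each $K\ge1$ there is $t_0=t_0(K)\in(0,\frac12)$ with the following property. Fix $m$, let $\tilde p_m$ be $(\varrho,K)$-regular, and let $r=\varrho/(128K)$. Suppose that $L\ge2$ and $T(\lambda)+L\lambda^{-1/3}\le t_0\varrho^{2/3}$. Draw $z\sim\cN(m,C_\lambda)$ and $y\sim\tilde p_m(\cdot|z)$, and let $\pi\propto e^{-\Psi}$ be the resulting posterior density. Then
\[
\pi(z)\le4\hat\pi(z)\qquad\text{with probability at least }1-7e^{-L}.
\]
\end{proposition}
\begin{proof} See Appendix~\ref{app:laplace}. \end{proof}

\begin{theorem}\label{thm:general}
Let Assumption~\ref{ass:prior} hold, and let $L\ge2$ and $\alpha,M\ge1$. Suppose there is a set $\mathcal G$ of pairs $(\zeta,z)$ with $\bP(\mathcal G)\ge1-2e^{-L}$ on which $\tilde p_m$ is $(\varrho,K)$-regular and
\begin{equation}\label{eq:chi2}
\int\frac{p(y|z)^2}{\tilde p_m(y|z)}\,\md y\le M .
\end{equation}
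Choose $r=\varrho/(128K)$, and choose $\lambda$ so that
\begin{equation}\label{eq:lambda}
T(\lambda)+2L\lambda^{-1/3}\le t_0(K)\,\varrho^{2/3}.
\end{equation}
Set $B=4M\exp\{\Delta(\alpha\lambda)+L/\alpha+2L\}$. Then $\bP(\bar W>B)\le8\sqrt Me^{-L}$, and
\[
\err(k)\le9\sqrt M\,(L+4)\,e^{-L}\qquad\text{for all }k\ge BL .
\]
If $\tilde p_m=p$ for all $m$, the term $2L$ may be dropped from $B$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:general}. \end{proof}

\subsection{Convergence for the Diffusivity Field}
Two lemmas verify the hypotheses for section~\ref{subsec:diffusivity}. The first shows that pointwise rescaling of a Gaussian vector is regular at every noise level.

\begin{lemma}\label{lem:mult}
Let $\sK\succeq0$, let $R\succ0$ be diagonal, and let $D_v=\sum_lv_lD_l$ with real diagonal matrices $D_l$. Suppose that $\|D_l\|\le d_l$, that $D_l\sK D_l\preceq d_l^2\sK$, and that $\varrho\sum_ld_l\le1/12$. Then for every $m$ the likelihood $\cN(0,e^{-D_{z-m}}\sK e^{-D_{z-m}}+R)$ is $(\varrho,K)$-regular, with an absolute constant $K$.
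\end{lemma}
\begin{proof} See Appendix~\ref{app:mult}. \end{proof}

The second shows that the law of $e^\theta u$ depends only weakly on $\theta$, uniformly in $h$. It is a discrete estimate of Feldman--H\'ajek type; see \cite{bk} for equivalence results on Whittle--Mat\'ern fields in the continuum.

\begin{lemma}\label{lem:grid}
Let $d\le3$ and $\sT_\theta=\Lambda^sA_\theta e^{-\theta}\Lambda^{-s-2}$. There is $c=c(d,s)$ such that, for all $h$ and all complex cosine series $\theta$,
\[
\|\sT_\theta\|+\|\sT_\theta^\top\sT_\theta-I\|_F\le e^{c(1+\|\theta\|_{(s+4)})}.
\]
For real $\theta$ the same bound holds for $\|\sT_\theta^{-1}\|$. Also $\|\Lambda^t\phi\Lambda^{-t}\|\le\|\phi\|_{(t)}$ for every cosine series $\phi$ and $t\ge0$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:grid}. \end{proof}

\begin{theorem}\label{thm:diffusivity}
Consider the model of section~\ref{subsec:diffusivity} under Assumption~\ref{ass:prior}, with the working likelihood \eqref{eq:working} and $\alpha=1$. For every $\varepsilon\in(0,\frac12)$ there are $\lambda$, $r$ and $k_\varepsilon$, depending only on $\varepsilon,d,s,\tau,F,\bar\theta$ and $(a_l)$, such that
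\[
\err(k)\le\varepsilon\qquad\text{for all }k\ge k_\varepsilon .
\]
This holds for every grid spacing $h$, every $J$, every finite collection of nodal sensors and all noise levels $\sigma_i>0$. If $a_l\le c_0\exp(-c_1l^\gamma)$ for some $c_0,c_1,\gamma>0$, then
\[
\log k_\varepsilon=\mathcal O\big((\log\varepsilon^{-1})^{\max\{1,\,(\gamma+1)/(2\gamma)\}}\big).
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:diffusivity}. \end{proof}

\begin{remark}
A squared exponential spectrum in the cosine basis gives $\gamma=2/d$. Then $k_\varepsilon$ is polynomial in $1/\varepsilon$ for $d\le2$, and $\log k_\varepsilon=\mathcal O((\log\varepsilon^{-1})^{5/4})$ for $d=3$. \hfill$\diamond$
\end{remark}

\begin{remark}
The information in the data is not bounded. With $f=0$, the Kullback--Leibler divergence between the laws of $u$ for two different constant values of $\theta$ is proportional to $n_u$. The theorem covers nearly exact observation of every node, a single noisy sensor, and sensors clustered on a curve, all with the same $k_\varepsilon$. \hfill$\diamond$
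\end{remark}

\begin{remark}\label{rem:cost}
A step needs $\sK_{\theta_m}$ and $p(y|z)$, that is, two linear statFEM computations. The updates \eqref{eq:inner} involve no PDE solves. Each of them needs dense linear algebra in dimensions $n_y$ and $J$, and their number is logarithmic in the initial gradient. Thus it is the number of steps that is uniform, and not the arithmetic per step. The bound on $k_\varepsilon$ contains a factor $e^{3F^2/\tau^2}$, so it says nothing about the exact PDE limit $\tau\to0$. \hfill$\diamond$
\end{remark}

\section{Nonlinear Extension}
\label{sec:nonlinear}

\subsection{Statistical Finite Elements in the Kirchhoff Variable}
\label{subsec:kirchhoff}
Now let $\theta=0$ and $q>0$ in \eqref{eq:pde}, and put $Q(u)=\int_0^uq$. The Kirchhoff variable $w=Q(u)$ satisfies $-\nabla^2w=f+\epsilon$.
\begin{assumption}\label{ass:q}
The map $Q$ is a bijection of $\bR$, and $\psi=Q^{-1}$ extends to an injective holomorphic function on a strip $|\mathrm{Im}\,w|<s_0$.
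\end{assumption}
The example $q(u)=1+u^2$ of \cite{source} satisfies this with $s_0=2/3$. Indeed, the critical values of $u+u^3/3$ are $\pm2i/3$, so the real inverse continues to the strip, and it is injective there because $Q\circ\psi$ is the identity.

Let $\Omega\subset\bR^d$, $d\le3$, be a convex polytope with a shape-regular, quasi-uniform family of meshes. Let $S_h$ be the piecewise linear Galerkin solution operator of the Dirichlet Laplacian. We suppose that $f+\epsilon$ has random part $\varphi(z)$ with $\|\varphi_l\|_{L^2}\le a_l$, and set
\begin{equation}\label{eq:kirchhoff}
w_h=\bar w_h+S_h\varphi(z),\qquad y_i=\psi\big(w_h(x_i)\big)+\sigma_ig_i .
\end{equation}
The function $\bar w_h$ carries the mean forcing and the boundary data. In one dimension, the nodal values of $\psi(w_h)$ solve the Galerkin equations of \cite{source}, because the integral of $q(u_h)u_h'$ over an element is the increment of $Q(u_h)$. In higher dimensions the two discretisations differ.

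Only the $L^2$ projection of $f+\epsilon$ onto the finite element space matters, and projection does not increase the eigenvalues of a covariance. We may therefore take $a_l^2$ to be the covariance eigenvalues of $f+\epsilon$. For squared exponential kernels these decay faster than any power, so Assumption~\ref{ass:prior} holds.

\begin{theorem}\label{thm:nonlinear}
Consider \eqref{eq:kirchhoff} under Assumptions~\ref{ass:prior} and \ref{ass:q}, with $\tilde p_m=p$. For every $\varepsilon\in(0,\frac12)$ there are $\lambda$, $\alpha$, $r$ and $k_\varepsilon$ such that $\err(k)\le\varepsilon$ for all $k\ge k_\varepsilon$, and
\[
k_\varepsilon=\varepsilon^{-o(1)}\qquad\text{as }\varepsilon\to0 .
\]
These quantities depend only on $\varepsilon$, $s_0$, $(a_l)$, $\Omega$ and the regularity constants of the mesh family. They do not depend on $h$, $J$, $\bar w_h$, $n_y$, the points $x_i\in\Omega$ or the noise levels $\sigma_i>0$.
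\end{theorem}
\begin{proof} See Appendix~\ref{app:nonlinear}. \end{proof}

\subsection{Global MMAP Estimation of the Forcing}
Let $b\sim\cN(\mu,\Sigma)$ and $e\sim\cN(0,G)$ now denote the independent load vectors of $f$ and $\epsilon$, with $\Sigma,G\succ0$. The MMAP estimator maximises $p(b|y)$. The total load $b+e$ is an affine function of $z$. Given the total load, $b$ is Gaussian with covariance and mean
\[
P_b=(G^{-1}+\Sigma^{-1})^{-1},\qquad\bar b(z)=P_b\big(G^{-1}(b+e)+\Sigma^{-1}\mu\big).
\]
The matrix $P_b$ is the forcing preconditioner of \cite{source}.

\begin{corollary}\label{cor:mmap}
In the setting of Theorem~\ref{thm:nonlinear}, suppose that $\tr(G^{-1}\Sigma)\le t$. Given $N$ independent proposals, let $\hat b$ be a global maximiser of
\begin{equation}\label{eq:kde}
b\mapsto\sum_{n=1}^NW_n\exp\Big(-\tfrac12\big|b-\bar b(z_n)\big|^2_{P_b^{-1}}\Big).
\end{equation}
There are proposal parameters and $N_\varepsilon=\varepsilon^{-4-4t-o(1)}$, depending only on $t$ and the quantities allowed in Theorem~\ref{thm:nonlinear}, such that for $N\ge N_\varepsilon$
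\[
p(\hat b|y)\ge(1-\varepsilon)\max_bp(b|y)
\]
with probability at least $1-\varepsilon$ over the data and the proposals.
\end{corollary}
\begin{proof} See Appendix~\ref{app:nonlinear}. \end{proof}

\begin{remark}
Every critical point of \eqref{eq:kde} is a convex combination of the $\bar b(z_n)$. The remaining optimisation therefore has dimension less than $N$ and involves no PDE. It need not be convex, and we do not bound its cost. \hfill$\diamond$
\end{remark}

\section{Conclusions}
\label{sec:conclusions}
For two non-convex statFEM problems, we have bounded the average-case number of sampling steps uniformly in the mesh, the sensors and the noise. The proof conditions on a noisy copy of the unknown, at a price set by the prior alone. What remains is dominated by a computable Gaussian, however informative the data are.

The results do not cover worst-case data, or data from one fixed parameter. They concern a Metropolis sampler and do not prove convergence of the Langevin algorithm of \cite{source}. Our constants are large and we report no numerical experiments. For the diffusivity field, unstructured meshes, squared exponential model error and the limit $\tau\to0$ remain open.

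\appendix

\section{Proof of Lemma~\ref{lem:weights}}
\label{app:weights}
Fix $y$ and let $\delta_y=\bP(\bar W>B\mid y)$. Since $\bar W$ is the density of $p(\zeta,z|y)$ with respect to $\mathbb Q^y$, we have $\mathbb Q^y(\bar W>B)\le\delta_y/B$.

Couple the chain with a stationary copy for $k=\lceil BL\rceil$ steps, using the same proposals and the same uniform variables $U_j$. The probability that an initial state or a proposal has $\bar W>B$ is at most $\delta_y+(k+1)\delta_y/B\le(L+3)\delta_y$. Outside this event, the chains merge at any step where $U_j\le\bar W_j/B$. These steps occur independently, each with probability at least $(1-\delta_y)/B$. The probability that none occurs is at most $e^{-L(1-\delta_y)}\le e^{-L}+\delta_y$, by convexity. Merged chains stay together, so averaging over $y$ proves the first claim.

For the second, split $\bar W$ into its parts on $\{\bar W\le B\}$ and $\{\bar W>B\}$. Under $\mathbb Q^y$ the first has second moment at most $B$ and the second has mean $\delta_y$. Hence
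\[
\bE\Big\|\frac1N\sum_n\bar W_n\Phi(z_n)-\bE[\Phi\mid y]\Big\|\le\sqrt{B/N}+2\delta .
\]
Normalising the weights changes the estimate by at most $|N^{-1}\sum_n\bar W_n-1|$. This obeys the same bound, with $\Phi=1$. \qed

\section{Proof of Proposition~\ref{prop:laplace}}
\label{app:laplace}
We use two standard facts.
\begin{itemize}
\item[(F1)] Suppose a probability density on a convex set has a potential with Hessian at least $\rho I$. Then its covariance is at most $\rho^{-1}I$, and a $1$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-\rho t^2/2}$ \cite{bgl}.
\item[(F2)] A polynomial $X$ of degree at most two in a Gaussian vector satisfies $\|X\|_{L^p}\le(p-1)\|X\|_{L^2}$ for $p\ge2$ \cite{janson}. Minkowski's inequality extends this to Hilbert-valued $X$.
\end{itemize}
Rescaling $z$, we may assume $\varrho=1$. We write $C_\lambda$ for the rescaled covariance. By monotonicity of eigenvalues, every $0\prec\Gamma\preceq C_\lambda$ then satisfies
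\begin{equation}\label{eq:small}
\tr\Gamma^{1/3}\le t_0,\qquad\|\Gamma\|^{1/3}\le t_0/L,\qquad\tr\Gamma^{1/2}\le t_0^{3/2},\qquad\tr\Gamma\le t_0^3/L^2 .
\end{equation}
Below, $t_0$ is taken small enough in terms of $K$ alone.

\subsection*{Step 1: derivative bounds}
Condition on $z$, take $\ell,\nu,\cI$ from Definition~\ref{def:regular}, and set
\[
\Gamma=(C_\lambda^{-1}+\cI)^{-1},\qquad\Xi(x)=\Gamma^{1/2}\nabla^2\nu(x)\Gamma^{1/2}.
\]
Let $\mathbb T^J$ be the unit polytorus with its uniform probability measure, and let $|x|_\infty\le1$. The entries of $\nabla^2\nu(x)v$ are the first-order Taylor coefficients of $\partial_v\nu(x+\cdot)$. Parseval's identity and \eqref{eq:regular} give
\[
\bE|\nabla^2\nu(x)v|^2\le\int_{\mathbb T^J}\bE|\partial_v\nu(x+x')|^2\,\md x'\le K^2v^\top\cI v .
\]
Let $(\gamma_j,e_j)$ be orthonormal eigenpairs of $\Gamma$, and let $\nu_{jk}=e_j^\top\nabla^2\nu(x)e_k$. Use $\nu_{jk}=\nu_{kj}$, $2\gamma_j\gamma_k\le\gamma_j^2+\gamma_k^2$ and $\cI\preceq\Gamma^{-1}$ to get
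\[
\bE\|\Xi(x)\|_F^2=\sum_{j,k}\gamma_j\gamma_k\bE|\nu_{jk}|^2\le\sum_k\gamma_k^2\sum_j\bE|\nu_{jk}|^2\le K^2\sum_k\gamma_k^2\,e_k^\top\cI e_k\le K^2\tr\Gamma .
\]
Let $X^2=\int_{\mathbb T^J}\|\Xi\|_F^2$. By (F2) and \eqref{eq:small}, $(\bE X^L)^{1/L}\le Kt_0^{3/2}$. So $X\le eKt_0^{3/2}$ with probability at least $1-e^{-L}$.

Apply Cauchy--Schwarz to the power series of $\Xi$, as in \cite{cg}. For all complex $x$ with $|x|\le\frac12$ this gives
\[
\|\Xi(x)\|_F^2\le X^2\prod_l(1-|x_l|^2)^{-1}\le\tfrac43X^2 .
\]
Thus $\sup_{|x|\le1/2}\|\Xi(x)\|\le\frac14$ with probability at least $1-e^{-L}$.

On this event, consider $\mathcal M(x)=\Gamma^{1/2}\nabla^2\Psi(z+x)\Gamma^{1/2}$. The second bound in \eqref{eq:regular}, applied to real and imaginary parts, gives $\|\Gamma^{1/2}\nabla^2\bar\ell(x)\Gamma^{1/2}\|\le2K$. Hence $\|\mathcal M(x)\|\le4K$ for $|x|\le\frac12$, and $\|\mathcal M(0)-I\|\le\frac14$. Cauchy's estimate yields $\|\partial_e\mathcal M(x)\|\le16K|e|$ for $|x|\le\frac14$. In particular $\|\mathcal M(x)-I\|\le\frac12$ for $|x|\le2r$.

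By (F1), with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:radius}
|z-m|\le\sqrt{\tr C_\lambda}+\sqrt{2L\|C_\lambda\|}\le2t_0^{3/2}\le r/8 .
\end{equation}
Since $\pi$ is the conditional law of $z$, Markov's inequality shows that $\pi(|\cdot-m|>r/8)>\frac14$ has probability at most $4e^{-L}$. In total, with probability at least $1-6e^{-L}$, we have $z\in\bB$ and the data $y$ have the following properties for some $0\prec\Gamma\preceq C_\lambda$:
\begin{itemize}
\item[(a)] $\frac12\Gamma^{-1}\preceq\nabla^2\Psi\preceq\frac32\Gamma^{-1}$ on $\bB$;
\item[(b)] $\nabla^3\Psi$ satisfies the hypothesis of Lemma~\ref{lem:interp} on $\bB$, with $\kappa=16K$;
\item[(c)] $\pi(|\cdot-m|\le r/8)\ge\frac34$.
\end{itemize}
It remains to prove the deterministic statement that (a)--(c) imply
\begin{equation}\label{eq:goal}
\pi\big(\bB\cap\{\pi>4\hat\pi\}\big)\le e^{-L}.
\end{equation}
This suffices because \eqref{eq:goal} is a property of $y$ alone, and $z\mid y\sim\pi$.

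\subsection*{Step 2: locating $\hat z$}
Let $\pi_\bB$ be $\pi$ conditioned on $\bB$, with expectation $\bE_\bB$ and mean $\bar z$. By (a) and (F1), its covariance is at most $2\Gamma$. Chebyshev's inequality and (c) give $|\bar z-m|\le r/4$.

Let $[v]_{1/2}=1$. Taylor's formula, (a), (b) and Lemma~\ref{lem:interp} give
\[
\bE_\bB|\partial_v\Psi(z)-\partial_v\Psi(\bar z)|\le\tfrac32\sqrt2+3\kappa\tr\Gamma^{1/2}\le3 .
\]
Choose a smooth $0\le\chi\le1$ supported inside $\bB$, equal to one on $\{|z-m|\le r/8\}$, with $|\nabla\chi|\le2/r$. Integration by parts gives $|\bE_\bB\chi\,\partial_v\Psi|=|\bE_\bB\partial_v\chi|\le2\|\Gamma\|^{1/2}/r\le1$. Since $\bE_\bB\chi\ge\frac34$, we obtain $[\nabla\Psi(\bar z)]_{-1/2}\le6$.

Let $z_*$ minimise $\Psi$ on $\bB$. Strong convexity and optimality give
\[
\tfrac12[\bar z-z_*]_{1/2}^2\le\nabla\Psi(\bar z)^\top(\bar z-z_*),
\]
so $[\bar z-z_*]_{1/2}\le12$.

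By (a), the fallback proposal is not used, and $\frac13P^{-1}\preceq\nabla^2\Psi\preceq3P^{-1}$ on $\bB$. The update \eqref{eq:inner} is therefore a contraction with factor $8/9$ in $|\cdot|_{P^{-1}}$, with fixed point $z_*$. The argument just used also gives $|m-z_*|_{P^{-1}}\le3|\nabla\Psi(m)|_P$. Hence the final iterate satisfies $|\hat z-z_*|_{P^{-1}}\le1$, and
\[
[\hat z-\bar z]_{1/2}\le14,\qquad[\nabla\Psi(\hat z)]_{-1/2}\le6+\tfrac32\cdot14=27 .
\]
So $\hat\pi$ has covariance at most $2\Gamma$, and its mean is within $54$ of $\hat z$ in the norm $[\cdot]_{1/2}$.

\subsection*{Step 3: comparing the densities}
By \eqref{eq:small}, $|v|\le t_0[v]_{1/3}$ and $[v]_{1/3}\le\sqrt{t_0/L}\,[v]_{1/2}$. Let
\[
\mathcal S=\{z:[z-\hat z]_{1/3}\le80\sqrt{t_0}\}.
\]
Then $\mathcal S\subset\bB$ for small $t_0$. Under $\hat\pi$, the mean of $[z-\hat z]_{1/3}^2$ is at most $(54^2+2)t_0$, so $\hat\pi(\mathcal S)\ge\frac12$. Under $\pi_\bB$, the mean of $[z-\hat z]_{1/3}$ is at most $16\sqrt{t_0}$. This function is $\sqrt{t_0/L}$-Lipschitz in the variable $\Gamma^{-1/2}z$, so (F1) with $\rho=\frac12$ gives $\pi_\bB(\mathcal S^c)\le e^{-L}$.

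Let $\Psi_2$ be the second-order Taylor polynomial of $\Psi$ at $\hat z$, so that $\hat\pi\propto e^{-\Psi_2}$. On $\mathcal S$, Lemma~\ref{lem:interp} gives
\[
|\Psi-\Psi_2|\le\tfrac12\kappa(80\sqrt{t_0})^3\le\tfrac13 .
\]
Write $\pi/\hat\pi=c\,e^{\Psi_2-\Psi}$. Then $1\ge\pi(\mathcal S)\ge\frac12ce^{-1/3}$, so $\pi/\hat\pi\le2e^{2/3}<4$ on $\mathcal S$. This proves \eqref{eq:goal}. \qed

\section{Proof of Theorem~\ref{thm:general}}
\label{app:general}
Let $\tilde\bP$ be the law under which $(\zeta,z)$ is distributed as before and $y\sim\tilde p_m(\cdot|z)$. Write $\tilde p$ for its densities. Bayes' formula gives $\bar W=\cR_0\cR_1\cR_2\cR_3$, where
\[
\cR_0=\frac{p(\zeta|y)}{p_\alpha(\zeta)},\qquad\cR_1=\frac{p(y|z)}{\tilde p_m(y|z)},\qquad\cR_2=\frac{\tilde p(y|\zeta)}{p(y|\zeta)},\qquad\cR_3=\frac{\tilde p(z|\zeta,y)}{\hat\pi(z)} .
\]
Since $p(\zeta|y)=\int p(\zeta|z)p(z|y)\,\md z$, Jensen's inequality and a Gaussian integral give
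\[
\bE\cR_0^\alpha\le\iint\frac{p(\zeta|z)^{\alpha+1}}{p_\alpha(\zeta)^\alpha}\,p(z)\,\md z\,\md\zeta=\det(I+\alpha\lambda C)^{(\alpha+1)/2}\le e^{\alpha\Delta(\alpha\lambda)} .
\]
Also $\bE[\cR_1\mathbf 1_{\mathcal G}]\le M$ by \eqref{eq:chi2}, and $\bE\cR_2\le1$. By Markov's inequality, each of the events
\[
\{\cR_0>e^{\Delta(\alpha\lambda)+L/\alpha}\},\qquad\mathcal G\cap\{\cR_1>Me^L\},\qquad\{\cR_2>e^L\}
\]
has probability at most $e^{-L}$.

Apply Proposition~\ref{prop:laplace} conditionally on $\zeta$, with $2L$ in place of $L$. It gives $\tilde\bP(\mathcal G\cap\{\cR_3>4\})\le7e^{-2L}$. As $\md\bP/\md\tilde\bP=\cR_1$, Cauchy--Schwarz and \eqref{eq:chi2} yield
\[
\bP(\mathcal G\cap\{\cR_3>4\})\le\sqrt{7M}\,e^{-L}.
\]
Adding $\bP(\mathcal G^c)$, we get $\bP(\bar W>B)\le(5+\sqrt{7M})e^{-L}\le8\sqrt Me^{-L}$. If $\tilde p_m=p$, then $\cR_1=\cR_2=1$. The bound on $\err(k)$ follows from Lemma~\ref{lem:weights}. \qed

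\section{Proof of Lemma~\ref{lem:mult}}
\label{app:mult}
The hypotheses are unchanged when $\sK$ is multiplied on both sides by the same positive diagonal matrix. We may therefore assume $R=I$ and $z=m$. Put
\[
S=I+\sK,\qquad\Pi=I-S^{-1},\qquad Z_v=S^{-1/2}D_vS^{1/2}.
\]
The matrices $Z_v$ commute with one another, and $0\preceq\Pi\preceq I$. From $D_lSD_l\preceq d_l^2S$ we get $\|Z_x\|\le\frac16$ for complex $x$ with $|x|_\infty\le2\varrho$.

Write $y=S^{1/2}g$. Up to an additive constant,
\[
\ell(x)=\tfrac12g^\top U^{-1}g+\tfrac12\tr\log U,\qquad U=I+X,\qquad X=e^{-Z_x}\Pi e^{-Z_x^\top}-\Pi .
\]
Here $\|X\|\le e^{1/3}-1<\frac12$, so $\ell$ is holomorphic near the polydisc and $\|U^{-1}\|\le2$.

Fix a real $v$, and let primes denote $\partial_v$. Then
\[
X'=-e^{-Z_x}(Z_v\Pi+\Pi Z_v^\top)e^{-Z_x^\top},\qquad X''=-Z_vX'-X'Z_v^\top,\qquad\bar\ell'=\tfrac12\tr\big[(U^{-1}-U^{-2})X'\big].
\]
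Let $\omega_v=(v^\top\cI v)^{1/2}$. Since $\Pi$ commutes with $S$,
\[
\omega_v^2=\tfrac12\|Z_v\Pi+\Pi Z_v^\top\|_F^2=\|Z_v\Pi\|_F^2+\tr(D_v\Pi D_v\Pi)\ge\|Z_v\Pi\|_F^2 .
\]
Write $\lesssim$ for inequality up to an absolute constant. We have $\|X'\|_F\lesssim\omega_v$, and so
\[
\bE|\nu'|^2=\tfrac12\|U^{-1}X'U^{-1}\|_F^2\lesssim\omega_v^2 .
\]
This is the first bound in \eqref{eq:regular}.

For the second, note that $U^{-1}-U^{-2}=U^{-2}X$ and $X'$ are symmetric. Hence
\[
\bar\ell''=\tfrac12\tr\big[(U^{-1}-U^{-2})'X'\big]-\tr\big[U^{-2}XZ_vX'\big].
\]
The first term is $\lesssim\omega_v^2$ in modulus, so it suffices to show $\|XZ_v\|_F\lesssim\omega_v$. The matrix $Z_v(I-\Pi)=S^{-1/2}D_vS^{-1/2}$ is symmetric, and $Z_v$ commutes with $Z_x$. Therefore
\[
Z_v-Z_v^\top=Z_v\Pi-\Pi Z_v^\top,\qquad Z_vX=e^{-Z_x}Z_v\Pi e^{-Z_x^\top}-Z_v\Pi .
\]
Both have Frobenius norm $\lesssim\omega_v$. So does $XZ_v=X(Z_v-Z_v^\top)+(Z_vX)^\top$. \qed

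\section{Proof of Lemma~\ref{lem:grid}}
\label{app:grid}
We write $E$ for any quantity of the form $\exp\{c(1+\|\theta\|_{(s+4)})\}$. Extend nodal vectors to the periodic grid $(h\mathbb Z/2\pi\mathbb Z)^d$ so that they are odd in each coordinate. Cosine series are even. Hence the periodic operators $A_\theta$, $\Lambda$ and $e^{-\theta}$, all of which are symmetric, preserve the odd vectors and agree there with the Dirichlet operators. Except for the bound on $\sT_\theta^{-1}$, it is therefore enough to work on the periodic grid.

The modes $e_\xi(x)=e^{i\xi\cdot x}$ satisfy $\Lambda e_\xi=\omega(\xi)e_\xi$, where
\[
\omega(\xi)^2=1+4h^{-2}\sum_j\sin^2(h\xi_j/2).
\]
The function $\omega\ge1$ is $1$-Lipschitz, so $\omega(\xi+n)\le(1+|n|)\omega(\xi)$. Summing over Fourier modes gives $\|\Lambda^t\phi\Lambda^{-t}\|\le\|\phi\|_{(t)}$ for every periodic $\phi$. For $|\xi|_\infty\le\pi/h$ we have $\omega(\xi)^2\ge1+4|\xi|^2/\pi^2$. Since $d\le3$, it follows that
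\begin{equation}\label{eq:HS}
\sup_h\|\Lambda^{-2}\|_F<\infty .
\end{equation}

For each of the $2d$ signed coordinate directions $\iota$, let $\mathsf s_\iota$ be the shift by $h\iota$, and let $\eta_\iota(x)=\frac12(\theta(x+h\iota)-\theta(x))$. Then
\[
A_\theta e^{-\theta}=h^{-2}\sum_\iota(e^{\eta_\iota}-e^{-\eta_\iota}\mathsf s_\iota)=\Lambda^2+\sN_1+\sN_0,
\]
where
\begin{align*}
\sN_1&=h^{-2}\sum_\iota\eta_\iota\mathsf s_\iota=\tfrac12(\theta A_0-A_0\theta),\\
\sN_0&=-I+h^{-2}\sum_\iota\eta_\iota+h^{-2}\sum_\iota\big[(e^{\eta_\iota}-1-\eta_\iota)-(e^{-\eta_\iota}-1+\eta_\iota)\mathsf s_\iota\big].
\end{align*}
So $\sT_\theta=I+\sB$, with $\sB=\sB_0+\sB_1$ and $\sB_j=\Lambda^s\sN_j\Lambda^{-s-2}$.

We have $\|\eta_\iota\|_{(s)}\le h\|\theta\|_{(s+1)}$ and $\|\sum_\iota\eta_\iota\|_{(s)}\le h^2\|\theta\|_{(s+2)}$. Submultiplicativity then gives $\|\sB_0\Lambda^2\|\le E$. By \eqref{eq:HS}, $\|\sB_0\|_F\le E$.

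The operator $\sB_1$ is linear in $\theta$, so consider $\theta=e_n$. Write $\omega=\omega(\xi)$ and $\omega'=\omega(\xi+n)$. Because $\sN_1^\top=-\sN_1$,
\begin{align*}
\sB_1e_\xi&=\tfrac12(\omega^2-\omega'^2)\,\omega'^s\omega^{-s-2}\,e_{\xi+n},\\
(\sB_1+\sB_1^\top)e_\xi&=\tfrac12(\omega^2-\omega'^2)\,\frac{\omega'^{2s+2}-\omega^{2s+2}}{(\omega\omega')^{s+2}}\,e_{\xi+n}.
\end{align*}
Now $|\omega-\omega'|\le|n|$, and both $\omega/\omega'$ and $\omega'/\omega$ are at most $1+|n|$. The two coefficients are thus bounded in modulus by $(1+|n|)^{s+2}\omega^{-1}$ and $(2s+2)(1+|n|)^{s+4}\omega^{-2}$ respectively. Summing over $n$ and using \eqref{eq:HS}, we get
\[
\|\sB\Lambda\|\le E,\qquad\|\sB+\sB^\top\|_F\le E .
\]
H\"older's inequality for Schatten norms gives $\|\sB^\top\sB\|_F\le\|\sB\Lambda\|^2\|\Lambda^{-2}\|_F\le E$. This proves the bounds on $\sT_\theta$ and $\sT_\theta^\top\sT_\theta-I$.

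Finally, let $\theta$ be real. On odd vectors $A_\theta\succeq e^{-\|\theta\|_\infty}A_0\succeq4\pi^{-2}e^{-\|\theta\|_\infty}I$, so
\[
|\Lambda^{-s-2}v|=|e^\theta A_\theta^{-1}\Lambda^{-s}\sT_\theta v|\le E|\sT_\theta v| .
\]
For any $\delta>0$,
\[
|v|\le|\sT_\theta v|+E|\Lambda^{-1}v|\le|\sT_\theta v|+E\delta|v|+E\delta^{-s-1}|\Lambda^{-s-2}v| .
\]
Taking $\delta=1/(2E)$ bounds $\|\sT_\theta^{-1}\|$. \qed

\section{Proof of Theorem~\ref{thm:diffusivity}}
\label{app:diffusivity}
Constants $c$ depend only on $d,s,\tau,F,\bar\theta$ and $\beta$. Let $L\ge2$. Under $\bP$, the centre $m$ is a centred Gaussian with covariance at most $C$, and $\tr C\le\beta^3$. By (F1), $\|\theta_m\|_{(s+4)}\le c\sqrt L$ with probability at least $1-e^{-L}$.

Set $\varrho=e^{-c_*\sqrt L}$, with a large constant $c_*$ fixed below. Take $K$ from Lemma~\ref{lem:mult}, and choose $\lambda$ to satisfy \eqref{eq:lambda}, which is possible because $T(\lambda)\to0$. As in \eqref{eq:radius}, $|z-m|\le\varrho$ with probability at least $1-e^{-L}$. Let $\mathcal G$ be the intersection of these two events. We check the hypotheses of Theorem~\ref{thm:general} on $\mathcal G$.

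\subsection*{Whitening}
Let $v=\tau^{-1}h^{d/2}\Lambda^{s+2}e^\theta u$. By \eqref{eq:darcy} and \eqref{eq:forcing},
\[
\sT_\theta v\sim\cN(\mu',I+\Sigma'),\qquad|\mu'|^2+\tr\Sigma'\le F^2/\tau^2,
\]
where $\mu'$ and $\Sigma'\succeq0$ do not depend on $\theta$. So $v$ has precision $\sQ_\theta=\sT_\theta^\top(I+\Sigma')^{-1}\sT_\theta$.

Lemma~\ref{lem:grid} and $\|I-(I+\Sigma')^{-1}\|_F\le\tr\Sigma'$ show that $\|\sQ_\theta-I\|_F\le e^{c\sqrt L}$ for complex $\theta$ with $\|\theta-\theta_m\|_{(s+4)}\le2$. The map $\theta\mapsto\sQ_\theta$ is holomorphic. Cauchy's estimate and Lemma~\ref{lem:grid} therefore give, for real $\theta$ with $\|\theta-\theta_m\|_{(s+4)}\le1$,
\begin{equation}\label{eq:Q}
\|\sQ_\theta\|+\|\sQ_\theta^{-1}\|\le e^{c\sqrt L},\qquad\|\sQ_\theta-\sQ_{\theta_m}\|_F\le e^{c\sqrt L}\|\theta-\theta_m\|_{(s+4)} .
\end{equation}

\subsection*{Regularity}
At $\theta=\theta_m$, the covariance of $e^\theta u$ is a multiple of $\mathsf C=\Lambda^{-s-2}\sQ_{\theta_m}^{-1}\Lambda^{-s-2}$. By \eqref{eq:Q} and the last claim of Lemma~\ref{lem:grid},
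\[
\phi\,\mathsf C\,\phi\preceq e^{2c\sqrt L}\|\phi\|_{(s+2)}^2\,\mathsf C
\]
for every real cosine series $\phi$. The sensors are nodes, so $\diag(\phi(x_i))H=H\phi$. Hence Lemma~\ref{lem:mult} applies to $\sK_{\theta_m}$ with $d_l=e^{c\sqrt L}a_l^{2/5}$. For large $c_*$, the working likelihood is $(\varrho,K)$-regular.

\subsection*{Comparison with the true likelihood}
Given $(\zeta,z)$, both models generate $y$ from $v$ by the same Markov kernel, namely $y=\tau h^{-d/2}He^{-\theta_z}\Lambda^{-s-2}v$ plus noise. The true model has $v\sim\cN(\sT_{\theta_z}^{-1}\mu',\sQ_{\theta_z}^{-1})$. The working model has $v\sim\cN(0,\sQ_{\theta_m}^{-1})$. By the data processing inequality, it suffices to bound \eqref{eq:chi2} for these two laws.

After the change of variables $v\mapsto\sQ_{\theta_z}^{1/2}v$ and a rotation, they become $\cN(\mu'',I)$ and $\cN(0,\diag(1+\delta_j)^{-1})$, with $|\mu''|\le F/\tau$. By \eqref{eq:Q},
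\[
\Big(\sum_j\delta_j^2\Big)^{1/2}\le e^{2c\sqrt L}\beta\varrho\le\tfrac12
\]
for large $c_*$. The integral then equals
\[
\prod_j(1-\delta_j^2)^{-1/2}\exp\Big(\frac{1+\delta_j}{1-\delta_j}(\mu''_j)^2\Big)\le2e^{3F^2/\tau^2}=:M .
\]
Theorem~\ref{thm:general} with $L=2\log\varepsilon^{-1}+c$ now proves the first claim, with $k_\varepsilon=\lceil BL\rceil$.

\subsection*{Dependence on $\varepsilon$}
Suppose $a_l\le c_0e^{-c_1l^\gamma}$. Then $T(\lambda)\le\lambda^{-1/6}\sum_la_l^{1/5}$, so \eqref{eq:lambda} holds with $\log\lambda=\mathcal O(\sqrt L)$. In $\Delta(\lambda)$, all but $\mathcal O((\log\lambda)^{1/\gamma})$ indices satisfy $\lambda a_l^{6/5}\le a_l^{3/5}$, and these contribute $\mathcal O(1)$ in total. Each other term is $\mathcal O(\log\lambda)$. Hence $\Delta(\lambda)=\mathcal O(L^{(\gamma+1)/(2\gamma)})$, and $\log k_\varepsilon=\mathcal O(L+\Delta(\lambda))$. \qed

\section{Proofs of Theorem~\ref{thm:nonlinear} and Corollary~\ref{cor:mmap}}
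\label{app:nonlinear}
\subsection*{Proof of Theorem~\ref{thm:nonlinear}}
Let $w$ solve the Dirichlet problem with source $\phi$, and let $I_hw$ be its nodal interpolant. We use $H^2$ regularity on convex domains, the standard $L^2$ error estimates and an inverse inequality \cite{bs}. They give
\[
\|S_h\phi\|_\infty\le\|w\|_\infty+ch^{-d/2}\|S_h\phi-I_hw\|_{L^2}\le c(1+h^{2-d/2})\|w\|_{H^2}\le c_\Omega\|\phi\|_{L^2}.
\]
Set $\varrho=s_0/(8c_\Omega\beta)$ and $\delta_i(x)=(S_h\varphi(x))(x_i)$. Then $|\delta_i(x)|\le s_0/4$ for $|x|_\infty\le2\varrho$.

Koebe's distortion theorem \cite{duren} states that an injective holomorphic $\phi$ on the unit disc satisfies $|\phi'(x)|\le|\phi'(0)|(1+|x|)/(1-|x|)^3$. For real $w$ it gives $|\psi'(w+\delta)|\le12\psi'(w)$ when $|\delta|\le s_0/2$. For $|\delta|\le s_0/4$, integration and Cauchy's estimate then give
\[
|\psi(w+\delta)-\psi(w)|\le3s_0\psi'(w),\qquad|\psi''(w+\delta)|\le48\psi'(w)/s_0 .
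\]
Fix $z$, and let $w_i=w_h(x_i)$ and $Y_i(x)=\sigma_i^{-1}(\psi(w_i+\delta_i(x))-\psi(w_i))$. Up to a constant, $\ell=\frac12\sum_i(g_i-Y_i)^2$. Thus $v^\top\cI v=\sum_i\sigma_i^{-2}\psi'(w_i)^2\delta_i(v)^2$, and
\[
\bE|\partial_v\nu|^2=\sum_i|\partial_vY_i|^2\le144\,v^\top\cI v,\qquad|\partial_v^2\bar\ell|\le\sum_i\big(|\partial_vY_i|^2+|Y_i\,\partial_v^2Y_i|\big)\le288\,v^\top\cI v .
\]
The likelihood is therefore $(\varrho,288)$-regular.

Take $\lambda=(4L/t_0)^3\varrho^{-2}$, which satisfies \eqref{eq:lambda} for large $L$. Theorem~\ref{thm:general} applies with $M=1$ and
\[
\log B=\log4+\Delta(\alpha\lambda)+L/\alpha .
\]
For each fixed $\alpha$ we have $\Delta(\alpha\lambda)=o(L)$. Letting $\alpha\to\infty$ slowly enough with $L$ gives $B=e^{o(L)}$. Now take $L=2\log\varepsilon^{-1}+c$. \qed

\subsection*{Proof of Corollary~\ref{cor:mmap}}
Given the total load, $b$ is independent of $y$. So $p(b|y)$ is proportional to
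\[
\mathcal P(b)=\bE\big[\mathsf k(b,\bar b(z))\mid y\big],\qquad\mathsf k(b,b')=\exp\big(-\tfrac12|b-b'|^2_{P_b^{-1}}\big).
\]
Let $\hat{\mathcal P}$ be \eqref{eq:kde} divided by $\sum_nW_n$. Apply Lemma~\ref{lem:weights} to $\Phi(z)=\mathsf k(\cdot,\bar b(z))$ in the reproducing kernel Hilbert space of $\mathsf k$. There $\Phi$ has norm one, and the norm dominates the supremum norm. With $B=e^{o(L)}$ as above,
\[
\bE\sup_b|\hat{\mathcal P}(b)-\mathcal P(b)|\le2\sqrt{B/N}+32e^{-L}.
\]
This is at most $\frac14\varepsilon^2(\varepsilon/3)^{2t}$ for some $L=\mathcal O(\log\varepsilon^{-1})$ and all $N\ge\varepsilon^{-4-4t-o(1)}$. By Markov's inequality, with probability at least $1-\varepsilon/2$,
\[
\mathcal P(\hat b)\ge\max\mathcal P-\varepsilon(\varepsilon/3)^{2t}.
\]

It remains to bound $\max\mathcal P$ from below. The variable $X=|\bar b(z)-\mu|^2_{P_b^{-1}}$ is the squared norm of a centred Gaussian vector, and
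\[
\bE X=\tr\big(P_b^{-1}(\Sigma-P_b)\big)=\tr(G^{-1}\Sigma)\le t .
\]
Hence $\bE e^{X/(4t)}\le\sqrt2$. Jensen's inequality gives $\bE\,\mathcal P(\mu)^{-1/(2t)}\le\sqrt2$. So $\max\mathcal P\ge\mathcal P(\mu)\ge(\varepsilon/3)^{2t}$ with probability at least $1-\varepsilon/2$. The two bounds together prove the claim. \qed

\end{document}
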